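# How Much Gold Is in the Randomized Sand? The Capacity of Model-X Split Knockoffs under Non-Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-X Split Knockoffs select the nonzero entries of a transformation $D\beta^*$ with finite-sample false discovery rate (FDR) control. Their power depends on how far the auxiliary randomized design can be moved from its knockoff copy. We determine the largest total squared separation, which we call the capacity, when the $p$ covariates are i.i.d. with a non-Gaussian density $\rho$ and $D$ has $m\le p$ uniformly random orthonormal rows. We assume that $\rho$ is log-Lipschitz, has exponential tails and a regularly decaying Fourier transform, and satisfies some derivative bounds. If $\rho$ has Sobolev smoothness $\alpha\ge 3/2$, the capacity is $\min\{m,p^{(\alpha-1)/(\alpha+1)}\}\,p^{o(1)}$. If $\rho$ is analytic in a strip of half-width $a$, the capacity is of order $\min\{m,p/\log p\}$, and it is asymptotic to $2a^2p/\log p$ once $m\gg p/\log p$. For $m=p$, Laplace covariates give $p^{1/5+o(1)}$ and logistic covariates give $(2\pi^2+o(1))p/\log p$. The upper bounds hold for every exact construction, and new constructions attain them. In the Gaussian-noise linear model, the capacity determines the sample size needed by the best exact Split Knockoff filter up to a factor $p^{o(1)}$.

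## 1 Introduction

Since Benjamini and Hochberg (1995), the false discovery rate has been the standard error criterion for selecting among many hypotheses. In regression, the Knockoff filter of Barber and Candès (2015) controls it in finite samples by comparing each variable with a synthetic copy. Candès et al. (2018) carried this idea to random designs with a known distribution and an arbitrary response.

Often the sparse object is a linear transformation of the coefficients. Cao, Sun and Yao (2024) introduced Split Knockoffs for this problem under fixed designs. Cao, Lin, Sun and Yao (2025) treated random designs by inserting an auxiliary randomized design and building a knockoff copy of it. They give an explicit construction for normal covariates and a sequential one for any known distribution.

Exact copies always exist, since the original is a copy of itself. The real question is whether useful ones exist. For normal covariates, a semidefinite constraint on the covariance gives the answer. The known limits on power are also expressed through the covariance (Liu and Rigollet, 2019; Li and Fithian, 2021; Spector and Janson, 2022). For general distributions, Bates et al. (2021) and Berti et al. (2023) characterize all knockoff laws, but these characterizations do not say how much separation is possible.

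This paper answers that question in a setting where the covariance imposes no obstacle. Specifically, we consider

$$X=(X_1,\dots,X_p)\sim\mu=\rho^{\otimes p},\qquad Y\mid X\sim P_{X\beta^*},\qquad \gamma^*=D\beta^*, \tag{1}$$

where $(P_u)_{u\in\mathbb R}$ is a family of response distributions and $D\in\mathbb R^{m\times p}$ has orthonormal rows $d_1,\dots,d_m$. For normal $\rho$, all $m$ coordinates of the auxiliary design can be fully separated from their copies. For non-Gaussian $\rho$ and generic $D$, we show that there is a total budget of separation, set by the smoothness of $\rho$. The table gives this budget for $m=p$ and uniformly random $D$, under the normalizations of Section 3.

| Marginal $\rho$ | Smoothness | Capacity |
|---|---|---|
| Standard normal | | $p$ |
| Logistic | analytic, $a=\pi$ | $(2\pi^2+o(1))\,p/\log p$ |
| Sum of $\nu$ Laplace variables | $\alpha=2\nu-1/2$ | $p^{(4\nu-3)/(4\nu+1)+o(1)}$ |
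| Huber | $\alpha=5/2$ | $p^{3/7+o(1)}$ |
| Laplace | $\alpha=3/2$ | $p^{1/5+o(1)}$ |

The following heuristic explains the rates. A Split Knockoff writes $\mu$ as a mixture of uniform distributions on the vertices of boxes. A box with $k$ unit sides blurs each covariate at scale $\sqrt{k/p}$, so it cannot adapt to the frequencies of $\rho$ above $t=\sqrt{p/k}$. Suppose those frequencies have $L^2$ norm $\Omega(t)$. They perturb the joint log-density by $\sqrt p\,\Omega(t)$ at a typical vertex, and by $\sqrt{pk}\,\Omega(t)$ at the worst of the $2^k$ vertices. Every vertex must receive the same weight, so the critical frequency satisfies $\Omega(t)\approx t/p$.

Our proofs build on several earlier ideas.

- The representation by boxes is a form of the group-averaging characterization of Berti et al. (2023).
- Knockoffs that condition on latent variables appear there and in Gimenez et al. (2019).
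- Approximation by normal mixtures through high-order deconvolution is used by Kruijer et al. (2010).
- Our test function is a truncated version of the classical Riesz product.
- The resulting threshold resembles the critical dimension in Milman's (1971) proof of Dvoretzky's theorem.

Eldan and Gross (2018) and Arnese and Lacker (2026) study approximate product structure in high dimensions. Here the decomposition has to be exact, which is why the worst vertex matters. We know of no published result that determines the optimal separation for the designs above.

Section 2 defines the capacity, presents the constructions and relates capacity to power. Section 3 states the main results. The longer proofs are in the Supplementary Material.

## 2 Methodology

Throughout, $X$ is a row vector, $\ell=\log p$, and $\|\cdot\|$ is the Euclidean or operator norm. Constants $c,C>0$ may depend on $\rho$ and on fixed parameters, but not on $p$ or $m$. We assume:

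**(A)** The density $\rho$ is positive and has mean zero and variance $v$. The function $\log\rho$ is Lipschitz, and $\int e^{c|x|}\rho(x)\,dx<\infty$ for some $c>0$.

In particular, $\rho$ is bounded.

### 2.1 Auxiliary Randomized Design and Its Capacity

Following Cao et al. (2025), a *Split Knockoff* for $(\mu,D)$ is a triple $(\widetilde X^A,A,\widetilde A)$ with two properties. First, $X=\widetilde X^A+AD$ has law $\mu$. Second, swapping any $A_l$ with $\widetilde A_l$ preserves the joint law. Put

$$\delta=\tfrac12(A-\widetilde A),\qquad M=\widetilde X^A+\tfrac12(A+\widetilde A)D .$$

Then

$$X=M+\delta D\sim\mu,\quad\text{and the law of }(M,\delta)\text{ is invariant under sign changes of }\delta. \tag{2}$$

Conversely, any pair satisfying (2) gives the Split Knockoff $(M,\delta,-\delta)$, so we work with such pairs. Given $\mathcal F=\sigma(M,|\delta_1|,\dots,|\delta_m|)$, the vector $X$ is uniform on the vertices of a box.

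We call $\mathbb E\delta_l^2$ the *separation* of coordinate $l$, and define the *capacity*

$$\kappa=\kappa(\rho,D)=\sup\ \mathbb E\|\delta\|^2,$$

where the supremum runs over all Split Knockoffs.

The flipped vector $X'=X-2\delta_ld_l$ also has law $\mu$, and $\delta_l=\frac12(X-X')d_l^\top$. Unit linear forms in $X$ are uniformly subexponential. By convexity, every Split Knockoff therefore satisfies

$$\mathbb E\delta_l^2\le v,\qquad \mathbb Ee^{c|\delta_l|}\le C . \tag{3}$$

Thus $\kappa\le mv$, with equality for normal covariates.

### 2.2 Construction of Model-X Split Knockoffs

The construction has two steps. We first build a Split Knockoff for a normal mixture $\rho_1$ close to $\rho$. We then correct it so that it is exact for $\rho$.

#### 2.2.1 Construction for Normal Mixtures

Let $\rho_1$ be the density of $\xi+\tau Z$, where $Z\sim\mathcal N(0,1)$ is independent of $(\xi,\tau)$.

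1. Draw $p$ independent copies $(\xi_i,\tau_i)$ and put $\Lambda=\operatorname{diag}(\tau_i^{-2})$.
2. Choose $s\in[0,1]^m$, depending on $\Lambda$ and on independent randomness, such that
$$\|\operatorname{diag}(s)^{1/2}D\Lambda^{1/2}\|\le1 . \tag{4}$$
3. Given these variables, draw independently
$$\delta\sim\mathcal N(0,\operatorname{diag}(s)),\qquad M\sim\mathcal N\big((\xi_i)_{i\le p},\ \Lambda^{-1}-D^\top\operatorname{diag}(s)D\big).$$

Condition (4) makes the last covariance positive semidefinite. The result is a Split Knockoff for $\rho_1^{\otimes p}$ with $\mathbb E\delta_l^2=\mathbb Es_l$ and $\mathbb E\delta_l^4\le3$. It is the normal construction of Cao et al. (2025), applied conditionally on the latent variables.

#### 2.2.2 Construction for Nearby Distributions

The next result transfers a Split Knockoff from one density to another. If only $k$ coordinates move, closeness in Rényi divergence of order $k+1$ is enough.

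**Proposition 2.1.** *Let $(M,\delta)$ be a Split Knockoff for a density $\mu_1$, with $\mathbb E\delta_l^4\le3$ for all $l$.*

1. *If $\mu_1\le\Gamma\mu$, then $\mu$ has a Split Knockoff with separations $\mathbb E\delta_l^2/\Gamma$.*
2. *If $\delta$ has at most $k$ nonzero entries and $\int(\mu_1/\mu)^k\mu_1\le\Gamma^k$, then $\mu$ has a Split Knockoff with separations at least $(\mathbb E\delta_l^2-2^{1-k/2})/(4\Gamma)$.*

*Proof.* Consider a sign-invariant measure on pairs $(M,\delta)$ whose image under $M+\delta D$ has density at most $\mu$. It can be completed to a Split Knockoff for $\mu$ by giving the missing mass $\delta=0$. Part 1 follows by dividing the given law by $\Gamma$.

For part 2, let $R$ be the maximum of $\mu_1/\mu$ over the vertices of the box. There are at most $2^k$ vertices and a uniformly chosen one has density $\mu_1$. Hence $\mathbb ER^k\le(2\Gamma)^k$ and $\mathbb P(R>4\Gamma)\le2^{-k}$.

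Weight the given law by $\mathbf 1\{R\le4\Gamma\}/(4\Gamma)$. This weight is sign-invariant, and the image has density at most $\mu_1\mathbf 1\{\mu_1\le4\Gamma\mu\}/(4\Gamma)\le\mu$. Finally, Cauchy–Schwarz gives $\mathbb E\delta_l^2\mathbf 1\{R>4\Gamma\}\le2^{1-k/2}$. ∎

### 2.3 Power of $W$-statistics

With $n$ i.i.d. observations, we allow any arrays $(\widetilde{\mathbf X}^A,\mathbf A,\widetilde{\mathbf A})$ with $\mathbf X=\widetilde{\mathbf X}^A+\mathbf AD$ that are independent of $\mathbf Y$ given $\mathbf X$ and invariant in law under column swaps. Different rows may be constructed differently or dependently. Each row is then a Split Knockoff.

The statistics $W_l$ may be any functions of these arrays and $\mathbf Y$ such that swapping column $l$ changes the sign of $W_l$ and nothing else. At level $q\in(0,1)$, the filter selects $\widehat{\mathcal S}=\{l:W_l\ge T\}$, where

$$T=\min\Big\{u\in\{|W_l|\}\setminus\{0\}:\ 1+\#\{l:W_l\le-u\}\le q\,\#\{l:W_l\ge u\}\Big\}$$

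and $\min\emptyset=\infty$. Swapping a column with $\gamma_l^*=0$ does not change $\mathbf X\beta^*$. Under (1), the filter therefore has FDR at most $q$ (Barber and Candès, 2015; Cao et al., 2025).

The following bound, in the spirit of Li and Fithian (2021), shows that separation limits every choice of statistic.

**Proposition 2.2.** *Suppose $\mathrm{KL}(P_u\|P_{u'})\le L(u-u')^2$, as in linear and logistic regression. Then every such filter satisfies*

$$\mathbb E|\widehat{\mathcal S}|\le C_q\Big(1+L\sum_{l}\gamma_l^{*2}\sum_{i\le n}\mathbb E\delta_{il}^2\Big)\le C_q\big(1+Ln\|\gamma^*\|_\infty^2\,\kappa\big).$$

*Proof.* Let $\mathbb Q$ be the law obtained by drawing $Y_i$ from $P_{M_i\beta^*}$ instead of $P_{X_i\beta^*}$. Since $(X_i-M_i)\beta^*=\delta_i\gamma^*$, sign invariance gives

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le L\sum_{i,l}\gamma_l^{*2}\,\mathbb E\delta_{il}^2 .$$

Under $\mathbb Q$, all swaps preserve the law of the data. So the signs of the nonzero $W_l$ are independent and uniform given $|W|$.

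Put $\theta=(1-q)/(1+q)$. A nonempty selection forces the signs of the $K$ largest statistics in modulus to sum to at least $\theta K$, for some $K\ge|\widehat{\mathcal S}|$. For each $K$, Hoeffding's inequality bounds this probability by $e^{-\theta^2K/2}$. Therefore $\mathbb E_{\mathbb Q}\exp(\theta^2|\widehat{\mathcal S}|/4)\le1+4/\theta^2$. Now apply $\mathbb E_{\mathbb P}f\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^f$. ∎

### 2.4 Connections with Model-X Knockoff

Let $m=p$ and $V=XD^\top$, so that $\operatorname{Cov}(V)=vI$. A Split Knockoff gives the ordinary Model-X knockoff $\widetilde V=V-2\delta$ of $V$. Conversely, a Model-X knockoff gives (2) with $M=\frac12(V+\widetilde V)D$ and $\delta=\frac12(V-\widetilde V)$. Consequently

$$\inf_{\widetilde V}\ \frac1p\sum_l\operatorname{corr}(V_l,\widetilde V_l)=1-\frac{2\kappa}{pv}. \tag{5}$$

Our results thus also describe the best Model-X knockoffs for randomly rotated independent features.

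## 3 Capacity of Model-X Split Knockoff

We call $D$ *Haar* if it consists of the first $m$ rows of a uniformly distributed orthogonal matrix. The matrix is known, and constructions may depend on it. Write $\hat\rho(\omega)=\int e^{\mathrm i\omega x}\rho(x)\,dx$ and

$$\Omega(t)^2=\frac1\pi\int_t^{2t}|\hat\rho(\omega)|^2\,d\omega .$$

We consider finitely smooth densities and densities analytic in a strip.

**(F$_\alpha$)** As $t\to\infty$, $\Omega(t)=t^{-\alpha+o(1)}$. Moreover, $\rho''\le C\rho$ in the sense of distributions. Outside a compact set, $\rho$ is smooth and $|\rho^{(j)}|\le C_j\rho$ for every $j$.

**(S$_a$)** As $t\to\infty$, $\Omega(t)=e^{-(a+o(1))t}$, where $a>0$. Moreover, $\rho$ extends holomorphically to $|\operatorname{Im}z|<a$. For every $a'<a$, it satisfies $|\rho(x+\mathrm iy)|\le C_{a'}\rho(x)$ when $|y|\le a'$.

Under (A) and (F$_\alpha$), $\rho''$ is a finite measure, so $\alpha\ge3/2$ automatically.

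**Theorem 3.1.** *Assume (A), let $1\le m=m_p\le p$, and let $D$ be Haar. The following hold with probability tending to one as $p\to\infty$.*

1. *Under (F$_\alpha$),*
$$\kappa=\min\{m,\ p^{(\alpha-1)/(\alpha+1)}\}\,p^{o(1)} .$$
2. *Under (S$_a$), $\kappa\asymp\min\{m,p/\log p\}$. If moreover $m\log p/p\to\infty$, then*
$$\kappa=(1+o(1))\,\frac{2a^2p}{\log p}.$$

*In both cases, a single Split Knockoff gives every coordinate separation at least $p^{-o(1)}\kappa/m$.*

The proof is in Supplementary Material Section B. Both upper bounds follow from one inequality that requires neither smoothness condition. It is proved in Section A.

**Theorem 3.2.** *Assume (A), let $D$ be Haar, and fix $\eta\in(0,1)$. Suppose $t=t_p$ satisfies $1\le t^2\le p^{1-\eta}$ and $\Omega(t)\ge t\,p^{-1+\eta}$. Then, with probability tending to one,*

$$\kappa\le\frac{2p\log p}{t^2}.$$

For square matrices, the generic case is the least favourable one, up to the errors in Theorem 3.1. A polynomial or logarithmic loss also occurs for explicit transformations such as the Walsh–Hadamard transform. Section C proves both statements.

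**Theorem 3.3.** *Assume (A), and let $D$ be any $p\times p$ orthogonal matrix.*

1. *Under (F$_\alpha$), $\kappa\ge p^{(\alpha-1)/(\alpha+1)-o(1)}$. Under (S$_a$), $\kappa\ge(2a^2-o(1))p/\log p$.*
2. *Suppose all entries of $D$ have modulus $p^{-1/2}$. Under (F$_\alpha$), $\kappa\le p^{1-1/\alpha+o(1)}$. Under (S$_a$), $\kappa\le(4a^2+o(1))p/\log p$.*

We now turn capacity into sample size. Let $Y=X\beta^*+\mathcal N(0,1)$. Consider all $\beta^*$ with $\|\beta^*\|\le1$ for which $\gamma^*$ has exactly $N$ nonzero entries, each of modulus at least $b$. Here $N\le m$ and $Nb^2\le1$. Let $n^*$ be the least $n$ for which some filter of Section 2.3 selects, in expectation, at least half of the nonzero entries for every such $\beta^*$.

**Theorem 3.4.** *Under the assumptions of either part of Theorem 3.1, and for $N$ larger than a constant depending on $q$, with probability tending to one,*

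$$c_q\,\frac{m}{b^2\kappa}\le n^*\le\frac{m}{b^2\kappa}\,p^{o(1)} .$$

The proof, in Section D, also shows that a thresholding estimator recovers the support from $Cb^{-2}\log p$ observations. A polynomial factor $m/\kappa$ is therefore a cost of the knockoff framework, not of the statistical problem.

**Finite Smoothness Example: Laplace and Huber Covariates.** The sum of $\nu$ independent standard Laplace variables has $\hat\rho(\omega)=(1+\omega^2)^{-\nu}$. Its density is $e^{-|x|}$ times a polynomial in $|x|$ with positive coefficients, and (F$_\alpha$) holds with $\alpha=2\nu-1/2$.

For $\nu=1$, about $p^{1/5}$ generic transformations can be tested with no polynomial loss. Testing $p$ of them requires $b^{-2}p^{4/5+o(1)}$ observations.

Huber's density has $-\log\rho$ equal, up to a constant, to $x^2/2$ for $|x|\le1$ and $|x|-1/2$ otherwise. The jumps of $\rho''$ give $\hat\rho(\omega)=c'\omega^{-3}\sin\omega+O(\omega^{-4})$ with $c'\ne0$, so $\alpha=5/2$.

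**Analytic Example: Logistic Covariates.** For $\rho(x)=\frac14\operatorname{sech}^2(x/2)$, we have

$$\hat\rho(\omega)=\frac{\pi\omega}{\sinh\pi\omega},\qquad |\rho(x+\mathrm iy)|\le\frac{\rho(x)}{\cos^2(y/2)} .$$

Thus (S$_\pi$) holds, and $v=\pi^2/3$. By (5), the smallest average correlation between randomly rotated logistic features and their exact knockoffs is $1-(12+o(1))/\log p$.

## 4 Conclusion

For i.i.d. covariates in the two smoothness classes and generic orthonormal transformations, the marginal density determines how much exact Split Knockoffs can achieve. Analytic marginals lose a logarithmic factor at most. Finitely smooth marginals lose a polynomial factor once $m$ exceeds an explicit power of $p$ by a polynomial margin.

The results have limits. The matching upper bounds are proved for Haar $D$, and Theorem 3.3 leaves a gap for Walsh–Hadamard matrices. The power bound concerns a single run of an exact filter, not approximate knockoffs or aggregated runs. Under (F$_\alpha$), our construction maximizes over $2^k$ vertices, and we do not know a polynomial-time construction with the same capacity.

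# Supplementary Material

All inequalities below are asserted for sufficiently large $p$.

## A Proof of Theorem 3.2

Padding $\delta$ with zeros shows that we may take $m=p$. Put

$$r=\lceil p^{1-\eta/2}/t^2\rceil,\qquad K=(2-\eta/2)\,p\ell/t^2 .$$

Then $r\ge p^{\eta/2}$ and $t^2r\le2p^{1-\eta/2}$. Let $\mathcal W_j$ be the set of $w\in\mathbb R^p$ with exactly $j$ nonzero entries, each of modulus in $[t,2t]$. Write

$$Q_u(w)=\sum_l\sin^2\big(u_l(Dw)_l\big).$$

### A.1 Large Boxes Suppress High Frequencies

A box may be chosen after seeing $D$, so it can preserve some frequencies. The next lemma confines this effect to a small set of covariates.

**Lemma A.1.** *With probability tending to one, the following holds for every $\delta$ with $\|\delta\|^2\ge K$ and $\|\delta\|_\infty\le\ell^2$, and for every $1\le j\le r$. There is a set $H_j$ with $|H_j|\le\ell^4j$ such that*

$$Q_\delta(w)\ge(2-\eta)\,\ell\,|\operatorname{supp}w\setminus H_j|\qquad\text{for all }w\in\mathcal W_j .$$

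*Proof.* Call $u\in[0,\ell^2]^p$ *flat* if its nonzero entries are within a factor two of each other and $\|u\|^2\ge p/(t^2\ell)$. Its support size $k$ satisfies

$$k\ge k_0:=\frac p{t^2\ell^5}\ge\frac{rp^{\eta/2}}{2\ell^5}.$$

Let $B=\lceil\ell^2\rceil$. We first show that, with probability tending to one, every flat $u$ and every $j\le r$ admit a set $H$ with $|H|\le Bj$ and

$$Q_u(w)\ge(1-\eta/8)\,\frac{t^2\|u\|^2}p\,|\operatorname{supp}w\setminus H|\qquad\text{for all }w\in\mathcal W_j. \tag{6}$$

*Step 1: discretization.* Round the nonzero entries of $u$ and $w$ up in modulus to multiples of $p^{-9}$. This changes $Q_u(w)$ by at most $p^{-6}$, whereas $t^2\|u\|^2/p\ge1/\ell$. It therefore suffices to prove (6) for rounded vectors, with $\eta/16$ in place of $\eta/8$.

There are at most $p^{11k}$ rounded $u$ with support size $k$, and at most $p^{11j}$ rounded $w$. Each such $u$ satisfies $\|u\|_\infty^2\le5\|u\|^2/k$.

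*Step 2: one vector.* Fix $u$, $w$ and a set $H$ with $|H|\le Br$. Suppose the restriction $w'$ of $w$ to $H^c$ is nonzero. Condition on the columns of $D$ indexed by $H$, and let $\Pi$ be the projection onto their orthogonal complement. Then

$$Dw=y+\|w'\|\,\theta,$$

where $y$ is fixed and $\theta$ is uniform on the unit sphere of the range of $\Pi$.

The variable $Z_l=u_l\|w'\|\theta_l$ is symmetric and satisfies

$$\mathbb EZ_l^2\le C\ell^4t^2r/p=o(1),\qquad \mathbb EZ_l^4\le3(\mathbb EZ_l^2)^2 .$$

In particular, $\mathbb E\cos2Z_l\ge0$. Hence, for every real $x$,

$$\mathbb E\sin^2(x+Z_l)=\tfrac12-\tfrac12\cos(2x)\,\mathbb E\cos2Z_l\ge\mathbb E\sin^2Z_l\ge(1-o(1))\,\mathbb EZ_l^2 .$$

Also $\mathbb E\theta_l^2\ge\Pi_{ll}/p$, and

$$\sum_lu_l^2\Pi_{ll}\ge\|u\|^2-|H|\,\|u\|_\infty^2=(1-o(1))\|u\|^2,$$

because $Br=o(k_0)$. Thus $\mathbb EQ_u(w)\ge(1-o(1))\|w'\|^2\|u\|^2/p$.

The function $\sqrt{Q_u(w)}$ is Lipschitz in $\theta$ with constant $\|w'\|\,\|u\|\sqrt{5/k}$. By Lévy's inequality (Ledoux, 2001), an $L$-Lipschitz function on the unit sphere of $\mathbb R^n$ deviates from its mean by $z$ with probability at most $2e^{-cnz^2/L^2}$. In particular, its variance is $O(L^2/n)$. Since $k\to\infty$, we obtain

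$$\mathbb P\Big(Q_u(w)<(1-\eta/16)\frac{\|w'\|^2\|u\|^2}p\ \Big|\ \text{columns in }H\Big)\le e^{-ck}. \tag{7}$$

Note that $\|w'\|^2\ge t^2|\operatorname{supp}w\setminus H|$.

*Step 3: greedy selection.* Start from $H=\emptyset$. While some rounded $w$ violates the desired inequality, add its support to $H$. If the claim fails for $(u,j)$, this produces $B$ successive violations.

The event of a violation by $w$ depends only on the columns in $\operatorname{supp}w$. So by (7), any fixed sequence of $B$ vectors produces successive violations with probability at most $e^{-ckB}$. The total failure probability is at most

$$\sum_{k\ge k_0}r\,p^{11k+11rB}e^{-ckB}\to0,$$

since $B\gg\ell$ and $k_0\gg r\ell$. This proves (6).

*Step 4: general $\delta$.* Sort the entries $|\delta_l|$ exceeding $1/p$ into at most $2\ell$ dyadic classes. Discard the smaller entries and every class of squared norm below $p/(t^2\ell)$. This removes at most $1/p+2p/t^2=o(K)$ from $\|\delta\|^2$.

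Each remaining class is flat. Sum (6) over these classes, and let $H_j$ be the union of their exceptional sets. Then $|H_j|\le2\ell Bj\le\ell^4j$. The lemma follows because $(1-\eta/8)(2-\eta/2)>2-\eta$. ∎

### A.2 A Test Function

Let $\rho_t$ be the part of $\rho$ with frequencies $t\le|\omega|\le2t$, and write $\Omega=\Omega(t)$. Then

$$\int\rho\,\rho_t=\int\rho_t^2=\Omega^2 .$$

Moreover, $\rho_t$ is a superposition of the functions $e^{\mathrm i\omega x}$ over this band, with total absolute weight at most $\sqrt t\,\Omega$. Define

$$\phi=-\frac{5\ell}{p\Omega^2}\,\rho_t .$$

The total Fourier weight $\lambda$ of $\phi$ satisfies $\|\phi\|_\infty\le\lambda\le5\ell p^{-\eta}$. Furthermore,

$$p\,\mathbb E\phi(X_1)=-5\ell,\qquad p\,\mathbb E\phi(X_1)^2\le\frac{C\ell^2}{p\Omega^2}=o(r).$$

Let $e_j(x)=\sum_{|S|=j}\prod_{i\in S}\phi(x_i)$, and put $F=\sum_{j=0}^re_j$. We show that $F$ is small under $\mu$ but has mean near one on every large box.

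*The mean of $|F|$ under $\mu$.* The untruncated sum is $\prod_i(1+\phi(x_i))$. It is nonnegative and has mean at most $p^{-5}$.

The function $e_j$ is the coefficient of $\zeta^j$ in $\prod_i(1+\zeta\phi(x_i))$. Cauchy's formula on $|\zeta|=e$ gives

$$\|e_j\|_{L^2(\mu)}\le e^{-j}\max_{|\zeta|=e}\big(\mathbb E|1+\zeta\phi(X_1)|^2\big)^{p/2}\le e^{-j+o(r)} .$$

Summing over $j>r$ yields $\mathbb E|F(X)|\le2p^{-5}$.

*The mean of $F$ on a large box.* Fix $D$ satisfying Lemma A.1 and any Split Knockoff. Let

$$\mathcal E=\{\|\delta\|^2\ge K,\ \|\delta\|_\infty\le\ell^2\}\in\mathcal F .$$

For $w\in\mathcal W_j$, on $\mathcal E$,

$$\big|\mathbb E[e^{\mathrm iXw}\mid\mathcal F]\big|=\prod_l|\cos(\delta_l(Dw)_l)|\le e^{-Q_\delta(w)/2}\le p^{-(1-\eta/2)|\operatorname{supp}w\setminus H_j|}.$$

Expand each factor of $e_j$ in frequencies, and use $\sum_{|S|=j}\prod_{i\in S}y_i\le(\sum_iy_i)^j/j!$ for $y_i\ge0$. This gives

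$$|\mathbb E[e_j(X)\mid\mathcal F]|\le\frac{\lambda^j(|H_j|+p^{\eta/2})^j}{j!}\le\big(e\lambda(\ell^4+p^{\eta/2})\big)^j .$$

The base of the last power tends to zero. Hence $\mathbb E[F(X)\mid\mathcal F]\ge1/2$ on $\mathcal E$, and so

$$\mathbb P(\mathcal E)\le2\,\mathbb E|F(X)|\le4p^{-5}.$$

By (3) and Cauchy–Schwarz, $\mathbb E\|\delta\|^2\mathbf 1\{\|\delta\|_\infty>\ell^2\}=o(1)$, uniformly over Split Knockoffs. Therefore

$$\mathbb E\|\delta\|^2\le K+p\ell^4\,\mathbb P(\mathcal E)+o(1)\le2p\ell/t^2 .\qquad∎$$

## B Proof of Theorem 3.1

### B.1 Upper Bounds

We always have $\kappa\le mv$. Apply Theorem 3.2 with small $\eta$ and

$$t=p^{1/(\alpha+1)-\eta}\ \text{ under (F}_\alpha),\qquad t=(1-2\eta)\ell/a\ \text{ under (S}_a).$$

Its hypotheses hold in both cases. Letting $\eta\downarrow0$ gives the stated upper bounds.

### B.2 Approximation by Normal Mixtures

Let $E,E'$ be independent standard exponential variables. We use the fact that $(1+\epsilon^2\omega^2)^{-1}$ is the characteristic function of a centred normal variable with random variance $2\epsilon^2E$.

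**Lemma B.1.** *Assume (A) and (F$_\alpha$), and fix $1<\alpha'<\alpha$. For all small $\sigma$, there is a normal mixture $\rho_1$ with $\tau^2\ge\sigma^2/2$ and $\mathbb E\tau^{-2}\le C\log(1/\sigma)$ such that $h=\rho_1/\rho-1$ satisfies*

$$\|h\|_{L^2(\rho)}\le C\sigma^{\alpha'},\qquad\|h\|_\infty\le C\sigma^{\alpha'-1/2}.$$

*Proof.* Let $R=\max\{2,\lceil\alpha'/2\rceil\}$, and define a kernel $G$ by

$$\hat G(\omega)=e^{-\omega^2/2}\sum_{j<R}\frac{(\omega^2/2)^j}{j!}.$$

It is a polynomial times a normal density, and $|1-\hat G(\omega)|\le C\min\{1,|\omega|^{2R}\}$. Put $G_\sigma=\sigma^{-1}G(\cdot/\sigma)$ and $\rho_1=G_\sigma*\rho$.

*Error bounds.* Use a smooth cutoff to write $\rho=g_1+g_2$, where $g_1$ has compact support and $g_2$ is smooth with $|g_2^{(j)}|\le C_j\rho$. Taylor's formula, the vanishing moments of $G$ and the Lipschitz bound on $\log\rho$ give

$$|G_\sigma*g_2-g_2|\le C\sigma^{2R}\rho .$$

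The decay of $\Omega$ implies $g_1\in H^{\alpha'}$. Plancherel's identity and Cauchy–Schwarz then give

$$\|G_\sigma*g_1-g_1\|_2\le C\sigma^{\alpha'},\qquad\|G_\sigma*g_1-g_1\|_\infty\le C\sigma^{\alpha'-1/2}.$$

Within distance one of the support of $g_1$, $\rho$ is bounded below. Farther away, the Gaussian decay of $G$ and the bound $\rho(x)\ge ce^{-C|x|}$ give $|G_\sigma*g_1|\le C\sigma^{2R}\rho$. This proves both bounds on $h$.

*Mixture representation when $R=2$.* For a small fixed $\epsilon$, the measure $f=\rho-\epsilon^2\rho''$ is nonnegative and has mass one. With $\vartheta=\sigma^2/(2\epsilon^2)<1$,

$$\hat\rho_1(\omega)=\hat f(\omega)\,e^{-\sigma^2\omega^2/2}\Big(\vartheta+\frac{1-\vartheta}{1+\epsilon^2\omega^2}\Big).$$

So $\rho_1$ is a normal mixture with $\xi\sim f$. Its variance is $\tau^2=\sigma^2$ with probability $\vartheta$, and $\tau^2=\sigma^2+2\epsilon^2E$ otherwise.

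*Mixture representation when $R>2$.* Here $\alpha'>4$, so Sobolev embedding and (F$_\alpha$) give $|\rho''|\le C\rho$. Define $G'$ by $\hat G'(\omega)=e^{\omega^2/4}\hat G(\omega)$, which again has Gaussian decay. Then

$$G'_\sigma*\rho=(1+O(\sigma))\rho,\qquad |G'_\sigma*\rho''|\le C\rho .$$

Thus $f=G'_\sigma*(\rho-\epsilon^2\rho'')$ is a probability density for a small fixed $\epsilon$. Now $\rho_1$ is the mixture with $\xi\sim f$ and $\tau^2=\sigma^2/2+2\epsilon^2E$.

In both cases, $\mathbb E\tau^{-2}\le C\log(1/\sigma)$. ∎

**Lemma B.2.** *Assume (A) and (S$_a$), and fix $0<a_0<a$. There is a normal mixture $\rho_1$ with*

$$\tau^2\ge2a_0^2/\ell,\qquad\mathbb E\tau^{-2}\le C,\qquad\rho_1\le(1+o(1/p))\,\rho .$$

*Proof.* Choose $a'\in(a_0,a)$ and $\eta>0$ with $(1-\eta)a'^2\ge(1+\eta)a_0^2$. Put

$$T=(1+\eta)\ell/a',\qquad\sigma^2=2(1-\eta)a'/T\ \ge\ 2a_0^2/\ell .$$

Let $\varphi$ be the standard normal density. For $\omega\in\mathbb R$, let $k_{\omega,\sigma}$ have Fourier transform $\zeta\mapsto\varphi(\zeta-\omega)e^{\sigma^2\zeta^2/2}$. With $\varsigma=1-\sigma^2$,

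$$k_{\omega,\sigma}(y)=\frac1{2\pi\sqrt\varsigma}\exp\Big(\frac{\sigma^2\omega^2-y^2-2\mathrm i\omega y}{2\varsigma}\Big).$$

Let $g$ be a fixed linear combination of $\rho$ and its derivatives. Cauchy's estimates and (A) give

$$|g(x+y+\mathrm iz)|\le C\rho(x)e^{C|y|}\qquad\text{for }|z|\le a' .$$

Shifting the contour in the convolution to $\operatorname{Im}y=-a'\operatorname{sgn}\omega$ yields

$$|k_{\omega,\sigma}*g(x)|\le C\rho(x)\exp\Big(-\frac{|\omega|}\varsigma\Big(a'-\frac{\sigma^2|\omega|}2\Big)\Big). \tag{8}$$

The same bound holds with $\sigma=0$. Fourier inversion gives $\int_{\mathbb R}k_{\omega,0}*g\,d\omega=g$.

Define the real function $\mathcal Tg=\int_{-T}^Tk_{\omega,\sigma}*g\,d\omega$. For $|\omega|\le T$, the right side of (8) is at most $C\rho(x)e^{-\eta a'|\omega|}$. For each fixed $\omega$, the kernel $k_{\omega,\sigma}$ converges to $k_{\omega,0}$ in $L^1(e^{C|y|}dy)$. Dominated convergence therefore gives

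$$\sup_x|\mathcal Tg(x)-g(x)|/\rho(x)\to0 .$$

Choose a fixed $\epsilon$ so small that $g=\rho-2\epsilon^2\rho''+\epsilon^4\rho''''\ge\rho/2$. Then $f=\mathcal Tg$ is positive and integrable. Convolve $f$ with a centred normal law of random variance

$$\tau^2=\sigma^2+2\epsilon^2(E+E').$$

Comparing Fourier transforms shows that the result is $\bar\rho=\int_{-T}^Tk_{\omega,0}*\rho\,d\omega$. By (8) with $\sigma=0$,

$$|\bar\rho-\rho|\le Ce^{-a'T}\rho=Cp^{-1-\eta}\rho .$$

Take $\rho_1=\bar\rho/\int\bar\rho$. Finally, $\mathbb E\tau^{-2}\le1/(2\epsilon^2)$. ∎

### B.3 Lower Bounds

Suppose $\tau\ge\tau_0$. For a set $J$ of at most $k=o(p)$ rows, put $N_J=\mathbb E_\Lambda\|D_J\Lambda^{1/2}\|$. We claim that, with probability at least $1-2p^{-4}$,

$$N_J\le(1+o(1))\Big((\mathbb E\tau^{-2})^{1/2}+\frac{\sqrt k+3\sqrt\ell}{\tau_0\sqrt p}\Big). \tag{9}$$

Represent $D_J$ as $(GG^\top)^{-1/2}G$, where $G$ is a $|J|\times p$ standard Gaussian matrix. We use two standard inequalities (Davidson and Szarek, 2001):

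$$\mathbb E_G\|G\Lambda^{1/2}\|\le\sqrt{\operatorname{tr}\Lambda}+\sqrt k\,\|\Lambda\|^{1/2},\qquad\mathbb P\big(s_{\min}(G)\le\sqrt p-\sqrt k-z\big)\le e^{-z^2/2}.$$

The map $G\mapsto\mathbb E_\Lambda\|G\Lambda^{1/2}\|$ is $\tau_0^{-1}$-Lipschitz. Gaussian concentration with $z=3\sqrt\ell$ now gives (9).

Partition the $m$ rows into $\lceil m/k\rceil$ blocks of size at most $k$. With probability tending to one, (9) holds for every block. In Section 2.2.1, choose a block $J$ uniformly at random and take

$$s_l=(1+\|D_J\Lambda^{1/2}\|)^{-2}\,\mathbf 1\{l\in J\}.$$

This satisfies (4), and $\delta$ has at most $k$ nonzero entries. By Jensen's inequality, for $l$ in block $J$,

$$\mathbb E\delta_l^2\ge\lceil m/k\rceil^{-1}(1+N_J)^{-2}. \tag{10}$$

*Under (F$_\alpha$).* Use Lemma B.1 with

$$\sigma=p^{-1/(\alpha'+1)},\qquad k=\lceil3p\sigma^2\rceil\asymp p^{(\alpha'-1)/(\alpha'+1)} .$$

Then $k\|h\|_\infty\le C\sigma^{1/2}\to0$ and $pk\|h\|_{L^2(\rho)}^2\le C$. Since $\int h\rho=0$, the density $\mu_1=\rho_1^{\otimes p}$ satisfies

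$$\int(\mu_1/\mu)^k\mu_1=\Big(\int(1+h)^{k+1}\rho\Big)^p\le\big(1+Ck^2\|h\|^2_{L^2(\rho)}\big)^p\le e^{Ck}. \tag{11}$$

Also $N_J^2\le C\ell$ by (9). By (10) and Proposition 2.1(2), $\mu$ has an exact Split Knockoff with

$$\mathbb E\delta_l^2\ge\frac c\ell\min\{1,k/m\}\qquad\text{for every }l .$$

Letting $\alpha'\uparrow\alpha$ proves part 1.

*Under (S$_a$).* Use Lemma B.2 with $\tau_0^2=2a_0^2/\ell$. Proposition 2.1(1) applies with $\Gamma=1+o(1)$.

Taking $k=\lceil p/\ell\rceil$ gives $N_J\le C$. Hence $\mathbb E\delta_l^2\ge c\min\{1,p/(m\ell)\}$ for every $l$, which proves the order of $\kappa$.

If $m\ell/p\to\infty$, use instead a single block of size $k=\min\{m,\lceil p/\sqrt\ell\,\rceil\}$. Then $k/(p\tau_0^2)\to\infty$, and (9) gives

$$\kappa\ge(1-o(1))\,k(1+N_J)^{-2}\ge(1-o(1))\,p\tau_0^2 .$$

Letting $a_0\uparrow a$ proves part 2. The coordinatewise bounds above also prove the last assertion of the theorem. ∎

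## C Proof of Theorem 3.3

**Part 1.** Under (S$_a$), take $s_l=2a_0^2/\ell$ for all $l$. Lemma B.2 guarantees (4). Apply Proposition 2.1(1) and let $a_0\uparrow a$.

Under (F$_\alpha$), use $\rho_1$, $\sigma$ and $k$ from Section B.3. Include each row in $J$ independently with probability $\sigma^2$, and put

$$s_l=\frac{\mathbf 1\{l\in J\}}{10\ell\,(1+d_l\Lambda d_l^\top)} .$$

Given $\Lambda$, the matrices $s_l\Lambda^{1/2}d_l^\top d_l\Lambda^{1/2}$ are independent and positive semidefinite. Each has norm at most $R=1/(10\ell)$. Their expected sum has norm at most $\sigma^2\|\Lambda\|/(10\ell)\le2R$.

For such matrices, the matrix Chernoff inequality (Tropp, 2012) bounds the probability that the sum has norm above one by $p(2eR)^{1/R}\le p^{-5}$. Thus (4) fails with probability at most $p^{-5}$. Also $\mathbb P(|J|>k)\le e^{-ck}$. On either event, reset $s$ to zero.

Since $\mathbb Ed_l\Lambda d_l^\top=\mathbb E\tau^{-2}\le C\ell$, Jensen's inequality gives $\mathbb Es_l\ge c\sigma^2/\ell^2$. By (11) and Proposition 2.1(2), $\kappa\ge cp\sigma^2/\ell^2$. Let $\alpha'\uparrow\alpha$.

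**Part 2.** For small $\eta$, take $t=p^{1/(2\alpha)-\eta}$ under (F$_\alpha$), or $t=(1/2-2\eta)\ell/a$ under (S$_a$). Then $t\le p^{1/3}$ and $\Omega=\Omega(t)\ge p^{-1/2+\eta}$.

Let $U=p^{-1}\sum_i\rho_t(X_i)$. Its summands have mean $\Omega^2$, variance at most $C\Omega^2$ and modulus at most $\sqrt t\,\Omega$. Bernstein's inequality gives

$$\mathbb E\big(|U-\Omega^2|-\Omega^2/4\big)_+\le e^{-p^c}.$$

Put $K=(2p/t^2)\log(2\sqrt t/\Omega)$, and define $\mathcal E$ as in Section A.2 with this $K$. We use $|\cos x|\le e^{-x^2/2}$ for $|x|\le\pi/2$. On $\mathcal E$, for $t\le|\omega|\le2t$,

$$|\mathbb E[e^{\mathrm i\omega X_i}\mid\mathcal F]|=\prod_l|\cos(\omega\delta_l/\sqrt p)|\le e^{-t^2K/(2p)} .$$

Hence $|\mathbb E[U\mid\mathcal F]|\le\Omega^2/2$ on $\mathcal E$. Jensen's inequality gives $\mathbb P(\mathcal E)\le4\Omega^{-2}e^{-p^c}$. As in Section A.2, it follows that $\kappa\le K+o(1)$. Substituting the two values of $t$ and letting $\eta\downarrow0$ finishes the proof. ∎

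## D Proof of Theorem 3.4

**Lower bound.** Fix a filter. The law of its knockoff arrays does not depend on $\beta^*$. Choose the $N$ coordinates with the smallest values of $\sum_i\mathbb E\delta_{il}^2$. Their total is at most $Nn\kappa/m$.

Set $\gamma^*_l=b$ on these coordinates and zero elsewhere, and take $\beta^*=D^\top\gamma^*$. If the filter finds half of them in expectation, Proposition 2.2 gives

$$N/2\le C_q\big(1+nb^2N\kappa/m\big).$$

For $N\ge4C_q$, this implies $n\ge m/(4C_qb^2\kappa)$.

**Upper bound.** Use $A=\widetilde A=0$ on the first half of the rows, as in the data recycling of Barber and Candès (2019). On the second half, use independent copies of the Split Knockoff from Theorem 3.1. Its separations satisfy

$$v_l:=\mathbb E\delta_l^2\ge p^{-o(1)}\kappa/m,\qquad v_l\ge p^{-2}.$$

Split each half into an odd number of groups, of order $\ell$. Define two medians of group means:

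- $\hat\gamma_l$, computed from $Y_iX_id_l^\top/v$ on the first half;
- $T_l$, computed from $Y_i\delta_{il}$ on the second half.

The first summand has mean $\gamma_l^*$ and bounded variance. By sign invariance, the second has mean $\gamma_l^*v_l$. Since $Y$ is uniformly subexponential, splitting at $|Y|=C\ell$ and using (3) shows that its second moment is at most $C\ell^2v_l$.

Apply Chebyshev's inequality within groups and Hoeffding's inequality across groups. With probability at least $1-1/p$, for all $l$,

$$|\hat\gamma_l-\gamma_l^*|\le C\sqrt{\ell/n},\qquad|T_l-\gamma_l^*v_l|\le C\sqrt{\ell^3v_l/n}.$$

The first inequality shows that thresholding $|\hat\gamma_l|$ at $b/2$ recovers the support when $nb^2\ge C\ell$. Now define

$$W_l=\operatorname{sgn}(\hat\gamma_lT_l)\,\mathbf 1\{|\hat\gamma_l|>b/2\}.$$

Swapping column $l$ changes the sign of $T_l$ and leaves all other $T_{l'}$ and all $\hat\gamma_{l'}$ unchanged. So $W$ is a valid statistic, and the filter has FDR at most $q$.

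If $nb^2\min_lv_l\ge C\ell^3$, then with probability at least $1-1/p$ we have $W_l=1$ on the support of $\gamma^*$ and $W_l=0$ elsewhere. For $N\ge1/q$, the filter then selects exactly the support. Hence

$$n^*\le\frac{C\ell^3}{b^2\min_lv_l}\le\frac m{b^2\kappa}\,p^{o(1)} .\qquad∎$$
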